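# ONE MIXTURE SUFFICES: A SHORT PROOF OF THE STRATEGIC EPI-RESOLUTION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a zero-sum game $A_\star$ is perturbed to $A_\star+tH$, its $t\lambda$-approximate equilibria converge, for every $\lambda>0$, to the $\lambda$-approximate equilibria of $H$ played on the optimal strategies of $A_\star$. Anonymous (2026) proved this through directional calculus, tangent-program duality, and a diagonal recovery construction. We give a shorter proof of the full theorem. The lower estimate comes from restricting the players' deviations. The upper estimate comes from mixing a base equilibrium with one profile supplied by von Neumann's minimax theorem. The tangent-program formula becomes a by-product, and the Gaussian minimax comparison follows. The argument also gives an explicit $O(t)$ Hausdorff bound, and hence a $T^{-1/2}$ rate for the strategic discrepancy, which the original paper left unquantified.

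## 1 INTRODUCTION

A limit theorem for equilibrium sets has two obligations: it must exclude the profiles that a perturbation destroys, and it must approximate those that survive. The second is harder, because a surviving profile may have to move before its residual becomes small enough.

The required motion can be seen in
$$A_\star+tH=\begin{pmatrix}1&0\\0&t\end{pmatrix}.$$
The profile $z=(e_2,e_2)$ is an equilibrium at $t=0$. For $t>0$, the unique equilibrium is $(z+tp)/(1+t)$ with $p=(e_1,e_1)$. Thus $z$ is repaired by mixing in a small amount of one fixed profile. Proposition 1 shows that in every game, and at every base equilibrium, such a mixture attains the best possible first-order residual.

From this we derive the principal theorem of *When Equilibria Bifurcate* (Anonymous, 2026, Theorem 2), its structural companion (Theorem 3), and its statistical form (Theorem 4). We call that paper *the source* and keep its terminology and these theorem numbers.

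**Relation to prior theory.** The restricted game is due to Mills (1956), who identified its value as the derivative of the game value. Shapiro (2008) and Meitz & Shapiro (2025) treat this derivative for more general minimax problems. Altman et al. (2001) locate the limits of exact perturbed solutions inside the solution sets of lexicographic games. The positive-resolution limit belongs to the source, whose proof is the only earlier one we know. Our tools are classical and are credited in Appendix E. The contribution is the recovery construction and the shorter, quantitative proof that it permits.

**Scope.** Theorems 2–4 are proved under the source's hypotheses, without using any of its lemmas. Theorems 2 and 3 need only the finite minimax theorem and elementary facts about polytopes. Theorem 4 also uses Pinsker's inequality. We do not revisit the source's testing lower bounds, trichotomy corollary, or confidence sets.

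Table 1: The two proofs of Theorem 2.

| Step | Source (Appendices A, C–F) | Here |
|---|---|---|
| Lower estimate | Active-set inequality allowing unbounded velocities | Restriction of a maximum |
| Recovery | Directional derivatives and blockwise pasting of tangent minimizers | One minimax step and one mixture |
| Formula for the limit | Tangent LP, Sion's theorem, dual cones, identification of certificates | Immediate from the two estimates |
| Uniform set convergence | Sublevel theorem for epi-limits, then compactness | An explicit inequality |

## 2 A SKEW-SYMMETRIC FORM AND A RESIDUAL COMPARISON

Let $\mathcal Z=\Delta_m\times\Delta_n$ carry the norm $\|(x,y)\|=\|x\|_1+\|y\|_1$. Its points have norm $2$, and its diameter is at most $4$. Matrices carry the entrywise maximum norm. We write $d_{\mathrm H}$ for Hausdorff distance.

For $B\in\mathbb R^{m\times n}$ and vectors $z=(x,y)$, $w=(\mu,\nu)$ in $\mathbb R^m\times\mathbb R^n$, put
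$$\Psi_B(z,w):=\mu^\top By-x^\top B\nu .$$
This form is linear in each of $B,z,w$, and it satisfies
$$\Psi_B(w,z)=-\Psi_B(z,w),\qquad |\Psi_B(z,w)|\le\|B\|_\infty\|z\|\quad\text{if }w\in\mathcal Z. \tag{2.1}$$
The saddle residual and the approximate-equilibrium sets are
$$g_B(z):=\max_i e_i^\top By-\min_j x^\top Be_j=\max_{w\in\mathcal Z}\Psi_B(z,w),\qquad \mathcal E_\tau(B):=\{z\in\mathcal Z:g_B(z)\le\tau\}.$$
By the minimax theorem, $\mathcal E_0(B)$ is the nonempty product of the two optimal-strategy polytopes.

Fix $A_\star$ and write $\mathcal E_\star:=\mathcal E_0(A_\star)=\mathcal X_\star\times\mathcal Y_\star$. The definition of $\mathcal E_\star$ and skew-symmetry give
$$\Psi_{A_\star}(z,w)\le0\le\Psi_{A_\star}(w,z)\qquad(z\in\mathcal E_\star,\ w\in\mathcal Z). \tag{2.2}$$
Fix also a constant $\kappa\ge0$, provided by Lemma A.1, such that
$$\operatorname{dist}(z,\mathcal E_\star)\le\kappa\,g_{A_\star}(z)\qquad(z\in\mathcal Z). \tag{2.3}$$

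We compare two functions, both defined on all of $\mathcal Z$:
$$\mathcal F_t(H,z):=\frac{g_{A_\star+tH}(z)}{t},\qquad G_H(z):=\max_{w\in\mathcal E_\star}\Psi_H(z,w).$$
Both are convex in $z$. Taking $w=z$ shows that $g_B\ge0$ on $\mathcal Z$ and $G_H\ge0$ on $\mathcal E_\star$. By (2.1),
$$|G_H(z)-G_{H'}(z')|\le\|H\|_\infty\|z-z'\|+2\|H-H'\|_\infty, \tag{2.4}$$
and the same inequality holds with $g$ in place of $G$.

**Proposition 1 (Two-sided residual comparison).** *Let $H\in\mathbb R^{m\times n}$, $R=\|H\|_\infty$, and $t>0$.*

*(i) Every $z\in\mathcal Z$ satisfies $\mathcal F_t(H,z)\ge G_H(z)$.*

*(ii) For every $z\in\mathcal E_\star$ there is $z_t\in\mathcal Z$ with*
$$\|z_t-z\|\le4\kappa Rt,\qquad \mathcal F_t(H,z_t)\le G_H(z)+2\kappa R^2t .$$

*Proof sketch.* For (i), allow only deviations in $\mathcal E_\star$. For (ii), the bound (2.3) shows that a penalty $\kappa R\,g_{A_\star}(w)$ cancels any gain from deviating outside $\mathcal E_\star$. The minimax theorem then gives one profile that deters all deviations at once, and we mix it into $z$. Appendix A contains the complete proof.

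## 3 QUANTITATIVE STRATEGIC EPI-RESOLUTION

For $z\in\mathcal E_\star$, the source defines the branch-survival cost and its sublevel sets by
$$\beta_\star(z;H):=\inf_{\substack{t_k\downarrow0,\ H_k\to H\\ \mathcal Z\ni z_k\to z}}\liminf_k\mathcal F_{t_k}(H_k,z_k),\qquad \mathcal K_\lambda(H):=\{z\in\mathcal E_\star:\beta_\star(z;H)\le\lambda\}.$$
Let $\mathcal F(H,z)$ equal $\beta_\star(z;H)$ for $z\in\mathcal E_\star$ and $+\infty$ otherwise.

Joint epi-convergence of $\mathcal F_t$ to $\mathcal F$ means the following, for each $t_k\downarrow0$ and each $(H,z)$. Every sequence $(H_k,z_k)\to(H,z)$ has $\liminf_k\mathcal F_{t_k}(H_k,z_k)\ge\mathcal F(H,z)$, and some such sequence has $\limsup_k\mathcal F_{t_k}(H_k,z_k)\le\mathcal F(H,z)$. For sets, $\limsup$ and $\liminf$ denote the Painlevé–Kuratowski outer and inner limits.

**Theorem 2 (Strategic epi-resolution, with a rate).** *One has $\beta_\star(\cdot\,;H)=G_H$ on $\mathcal E_\star$, and $\mathcal F$ is jointly lower semicontinuous. Moreover:*

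*(a) $\mathcal F$ is the joint epi-limit of $\mathcal F_t$ on $\mathbb R^{m\times n}\times\mathcal Z$ as $t\downarrow0$.*

*(b) For all $t,\lambda>0$ and all $H$, with $R=\|H\|_\infty$,*
$$d_{\mathrm H}\big(\mathcal E_{t\lambda}(A_\star+tH),\mathcal K_\lambda(H)\big)\le\kappa t\,(\lambda+2R)\Big(1+\frac{4R}{\lambda}\Big). \tag{3.1}$$
*In particular, this distance tends to zero as $t\downarrow0$, uniformly for bounded $H$ and for $\lambda$ in compact subsets of $(0,\infty)$.*

*(c) For all $H,H'$ and all $\lambda,\lambda'>0$,*
$$d_{\mathrm H}\big(\mathcal K_\lambda(H),\mathcal K_{\lambda'}(H')\big)\le\frac{4\big(|\lambda-\lambda'|+2\|H-H'\|_\infty\big)}{\min\{\lambda,\lambda'\}}.$$

*(d) Whenever $t_k\downarrow0$ and $H_k\to H$, one has $\limsup_k\mathcal E_0(A_\star+t_kH_k)\subseteq\mathcal K_0(H)$. When $\mathcal K_0(H)$ is a single point, this improves to Hausdorff convergence.*

*Finally, for $z\in\mathcal E_\star$,*
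$$\beta_\star(z;H)=\inf\Big\{\lambda\ge0:z\in\liminf_{t\downarrow0}\mathcal E_{t\lambda}(A_\star+tH)\Big\}. \tag{3.2}$$

**Proof architecture.** The two halves of Proposition 1 give the two halves of (a), and (d) follows. For (b) and (c), we find a nearby point that slightly exceeds the required level and move it toward a zero of the relevant convex function. Appendix B gives the details.

The tangent program plays no part in that proof, but the profile behind Proposition 1 also solves it. For $z=(x,y)\in\mathcal E_\star$, let
$$I=\arg\max_i e_i^\top A_\star y,\qquad J=\arg\min_j x^\top A_\star e_j.$$
The tangent cone of the polytope $\mathcal Z$ at $z$ is
$$T_{\mathcal Z}(z)=T_{\Delta_m}(x)\times T_{\Delta_n}(y)=\{c(p-z):c\ge0,\ p\in\mathcal Z\}.$$
The critical-contrast set is $\mathcal C_\star(z):=\{\mu y^\top-x\nu^\top:(\mu,\nu)\in\mathcal E_\star\}$.

**Theorem 3 (Tangent and contrast formulas).** *For $z=(x,y)\in\mathcal E_\star$ and any $H$,*
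$$\begin{aligned}\beta_\star(z;H)&=\min_{(u,v)\in T_{\mathcal Z}(z)}\Big[\max_{i\in I}e_i^\top(Hy+A_\star v)-\min_{j\in J}(x^\top H+u^\top A_\star)e_j\Big]\\&=\max_{\mu\in\mathcal X_\star}\mu^\top Hy-\min_{\nu\in\mathcal Y_\star}x^\top H\nu=\max_{C\in\mathcal C_\star(z)}\langle C,H\rangle_{\mathrm F},\end{aligned} \tag{3.3}$$
*with all extrema attained. The map $(\mu,\nu)\mapsto\mu y^\top-x\nu^\top$ is an affine bijection $\mathcal E_\star\to\mathcal C_\star(z)$, with inverse $C\mapsto(x+C\mathbf 1_n,\ y-C^\top\mathbf 1_m)$. The set $\mathcal C_\star(z)$ is a compact polytope of dimension $\dim\mathcal E_\star$ that contains $0$. Its elements have rank at most $2$ and entrywise $\ell_1$ norm at most $2$.*

## 4 GAUSSIAN COMPARISON WITH A RATE

Let $\mathcal H$ be a nonempty compact set of directions, and put $R_{\mathcal H}=\max_{H\in\mathcal H}\|H\|_\infty$. Fix $\lambda>0$. Let $q_T$ and $q$ be strictly positive probability vectors on the $mn$ entries, with each $Tq_{a,T}$ an integer.

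Entry $a$ of $A_\star+H/\sqrt T$ is observed $Tq_{a,T}$ times, with independent $\mathcal N(0,\sigma^2)$ errors and known $\sigma>0$. The matrix $\widehat A_T$ of sample means gives
$$W_T:=\sqrt T\operatorname{vec}(\widehat A_T-A_\star)\sim\mathcal N(\operatorname{vec}H,\Sigma(q_T)),\qquad\Sigma(q):=\sigma^2\operatorname{diag}(q)^{-1}.$$
Let $W\sim\mathcal N(\operatorname{vec}H,\Sigma(q))$ and $\mathcal T_T(H):=\mathcal E_{\lambda/\sqrt T}(A_\star+H/\sqrt T)$. The two minimax risks are
$$\mathfrak R_T:=\inf_\delta\sup_{H\in\mathcal H}\mathbb E_H\,d_{\mathrm H}(\delta(W_T),\mathcal T_T(H)),\qquad \mathfrak R^{\mathrm G}:=\inf_\delta\sup_{H\in\mathcal H}\mathbb E_H\,d_{\mathrm H}(\delta(W),\mathcal K_\lambda(H)).$$
Here $\delta$ ranges over randomized Borel rules that report nonempty compact subsets of $\mathcal Z$. Finally, set
$$\omega_T:=\sup_{H\in\mathcal H}d_{\mathrm H}(\mathcal T_T(H),\mathcal K_\lambda(H)),\qquad\zeta_T:=d_{\mathrm{TV}}\big(\mathcal N(0,\Sigma(q_T)),\mathcal N(0,\Sigma(q))\big).$$

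**Theorem 4 (Quantitative local minimax limit).** *In this setting,*
$$|\mathfrak R_T-\mathfrak R^{\mathrm G}|\le\omega_T+4\zeta_T,\qquad \omega_T\le\frac{\kappa(\lambda+2R_{\mathcal H})(1+4R_{\mathcal H}/\lambda)}{\sqrt T}. \tag{4.1}$$
*If $q_T\to q$, then $\mathfrak R_T\to\mathfrak R^{\mathrm G}$. This limit is approached by deterministic Borel rules, each taking finitely many compact convex values. Once $T\min_aq_a\ge1$, balanced rounding of $Tq$ gives an admissible $q_T$ with $\|q_T-q\|_\infty\le1/T$. For these allocations, $|\mathfrak R_T-\mathfrak R^{\mathrm G}|=O(T^{-1/2})$.*

*Proof sketch.* As in the source, we exchange the target and then the observation law. The rate is (3.1) at $t=T^{-1/2}$. To remove randomization, we discretize the reported set first, so that only finite Minkowski averages are needed. See Appendix D.

## 5 CONCLUSION

Strategic epi-resolution reduces to two inequalities between the rescaled residual and the restricted-game gap. One is a restriction of a maximum, and the other is an application of the minimax theorem. Both hold at every $t>0$, so uniformity and rates need no separate limiting argument. The statistical result still assumes a known base game and a deterministic design.

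## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. Appendices A–D contain complete proofs. They rely on no computation and have not been machine-checked.

## APPENDIX ROADMAP

| Block | Result | Depends on |
|---|---|---|
| A | Two distance estimates and Proposition 1 | Minimax theorem |
| B | Theorem 2 | A |
| C | Theorem 3 | A, B |
| D | Theorem 4 | B |
| E | Attribution and boundary cases | B |

## A PROOF OF THE RESIDUAL COMPARISON

We use the minimax theorem (von Neumann, 1928) in the following form. If $P,Q$ are nonempty polytopes and $L:P\times Q\to\mathbb R$ is affine in each argument, then
$$\min_{p\in P}\max_{w\in Q}L(p,w)=\max_{w\in Q}\min_{p\in P}L(p,w).$$
This is the matrix statement applied to the values of $L$ at pairs of vertices.

### A.1 Two distance estimates

**Lemma A.1 (Error bound).** *Some finite $\kappa\ge0$ satisfies (2.3).*

*Proof.* The set $\{(z,r):z\in\mathcal Z,\ g_{A_\star}(z)\le r\le2\|A_\star\|_\infty\}$ is a polytope, because $g_{A_\star}$ is a maximum of finitely many linear functions. At each vertex $(z,r)$, either $r>0$, or $r=0$ and $z\in\mathcal E_\star$. So for large $\kappa$ the convex function $\operatorname{dist}(z,\mathcal E_\star)-\kappa r$ is nonpositive at all vertices, and hence on the whole polytope. Take $r=g_{A_\star}(z)$. ∎

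**Lemma A.2 (Lowering a level).** *Let $f$ be convex on a convex set $D\subseteq\mathcal Z$, with $f(z_0)=0$ for some $z_0\in D$. Let $\lambda>0$ and $\varepsilon\ge0$. If $z\in D$ and $f(z)\le\lambda+\varepsilon$, then $z$ is within $4\varepsilon/\lambda$ of $\{z'\in D:f(z')\le\lambda\}$.*

*Proof.* The point $z'=(\lambda z+\varepsilon z_0)/(\lambda+\varepsilon)$ has $f(z')\le\lambda$ and $\|z'-z\|\le4\varepsilon/(\lambda+\varepsilon)$. ∎

### A.2 Proof of Proposition 1

(i) For $w\in\mathcal E_\star$, (2.2) gives
$$g_{A_\star+tH}(z)\ge\Psi_{A_\star}(z,w)+t\Psi_H(z,w)\ge t\Psi_H(z,w).$$
Maximize over $w\in\mathcal E_\star$.

(ii) Fix $z\in\mathcal E_\star$ and define, on $\mathcal Z\times\mathcal Z$,
$$L(p,w):=\Psi_H(z,w)+\kappa R\,\Psi_{A_\star}(p,w).$$
Given $w\in\mathcal Z$, let $\bar w$ be a nearest point of $\mathcal E_\star$. By (2.1) and (2.3),
$$\min_{p\in\mathcal Z}L(p,w)=\Psi_H(z,w)-\kappa R\,g_{A_\star}(w)\le\Psi_H(z,w)-R\|w-\bar w\|\le\Psi_H(z,\bar w)\le G_H(z).$$
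The minimax theorem therefore gives a single $p\in\mathcal Z$ such that
$$L(p,w)\le G_H(z)\qquad\text{for all }w\in\mathcal Z. \tag{A.1}$$
Set
$$z_t:=\frac{z+t\kappa R\,p}{1+t\kappa R}\in\mathcal Z,$$
so that $\|z_t-z\|\le4\kappa Rt$. For every $w\in\mathcal Z$, linearity together with (2.2), (A.1), and (2.1) gives
$$\begin{aligned}(1+t\kappa R)\,\Psi_{A_\star+tH}(z_t,w)&=\Psi_{A_\star}(z,w)+tL(p,w)+t^2\kappa R\,\Psi_H(p,w)\\&\le tG_H(z)+2\kappa R^2t^2 .\end{aligned}$$
The last expression is nonnegative, so it also bounds $\Psi_{A_\star+tH}(z_t,w)$. Maximize over $w$ and divide by $t$. ∎

## B PROOF OF THE EPI-RESOLUTION THEOREM

**The limit function and part (a).** Let $t_k\downarrow0$, $H_k\to H$, and $z_k\to z$. If $z\notin\mathcal E_\star$, then $g_{A_\star+t_kH_k}(z_k)\to g_{A_\star}(z)>0$, so $\mathcal F_{t_k}(H_k,z_k)\to+\infty$.

If $z\in\mathcal E_\star$, Proposition 1(i) and (2.4) give $\liminf_k\mathcal F_{t_k}(H_k,z_k)\ge G_H(z)$. Proposition 1(ii), applied to $(t_k,H_k,z)$, gives points $z_k'\to z$ with $\limsup_k\mathcal F_{t_k}(H_k,z'_k)\le G_H(z)$.

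This proves both $\beta_\star(z;H)=G_H(z)$ and (a). Since $G$ is jointly continuous and $\mathcal E_\star$ is closed, $\mathcal F$ is lower semicontinuous.

**Part (d).** Any points $z_k\in\mathcal E_0(A_\star+t_kH_k)$ have $\mathcal F_{t_k}(H_k,z_k)=0$. By (a), each cluster point $z$ has $\mathcal F(H,z)\le0$, and so lies in $\mathcal K_0(H)$. If $\mathcal K_0(H)$ is a single point, compactness forces every such sequence to converge to it. Choosing $z_k$ farthest from that point gives Hausdorff convergence.

Cluster points always exist, so this also shows that $\mathcal K_0(H)\neq\varnothing$ for every $H$. Lemma A.2 therefore applies to $G_H$ on $\mathcal E_\star$. It also applies to $\mathcal F_t(H,\cdot)$ on $\mathcal Z$, which vanishes at any equilibrium of $A_\star+tH$.

**Part (c).** Put $\varepsilon=|\lambda-\lambda'|+2\|H-H'\|_\infty$. Each $z\in\mathcal K_{\lambda'}(H')$ has $G_H(z)\le\lambda+\varepsilon$ by (2.4), and so lies within $4\varepsilon/\lambda$ of $\mathcal K_\lambda(H)$. Now exchange $(H,\lambda)$ and $(H',\lambda')$.

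**Part (b).** Put $S=\mathcal E_{t\lambda}(A_\star+tH)$ and $\rho=\kappa t(\lambda+2R)$.

Let $z\in S$. Then $g_{A_\star}(z)\le t(\lambda+2R)$, so by (2.3) some $\bar z\in\mathcal E_\star$ has $\|z-\bar z\|\le\rho$. Proposition 1(i) and (2.4) give $G_H(\bar z)\le\lambda+R\rho$. By Lemma A.2,
$$\operatorname{dist}(z,\mathcal K_\lambda(H))\le\rho+4R\rho/\lambda .$$

Conversely, let $z\in\mathcal K_\lambda(H)$. The point $z_t$ of Proposition 1(ii) has $\mathcal F_t(H,z_t)\le\lambda+2\kappa R^2t$. By Lemma A.2,
$$\operatorname{dist}(z,S)\le4\kappa Rt+8\kappa R^2t/\lambda=4R\rho/\lambda .$$
These two bounds give (3.1).

**The threshold identity.** For $\lambda>0$, the inner limit in (3.2) equals $\mathcal K_\lambda(H)$ by (b). For $\lambda=0$, it is contained in $\mathcal K_0(H)$ by (d). The set in (3.2) thus contains every $\lambda>\beta_\star(z;H)$ and no $\lambda<\beta_\star(z;H)$. ∎

## C TANGENT PROGRAMS AND CONTRASTS

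*Proof of Theorem 3.* The second line of (3.3) rewrites $G_H(z)$, because
$$\Psi_H(z,(\mu,\nu))=\langle\mu y^\top-x\nu^\top,H\rangle_{\mathrm F}.$$

For the first line, let $Q$ consist of the profiles $(\mu,\nu)$ with $\mu$ supported on $I$ and $\nu$ supported on $J$. These are the maximizers of $\Psi_{A_\star}(z,\cdot)$ on $\mathcal Z$, and the maximum is $0$. Hence
$$Q=\{w\in\mathcal Z:\Psi_{A_\star}(z,w)=0\},$$
which contains $\mathcal E_\star$ by (2.2). At the tangent vector $(u,v)=c(p-z)$, the bracket in (3.3) equals
$$\max_{w\in Q}\big[\Psi_H(z,w)+\Psi_{A_\star}(c(p-z),w)\big]=\max_{w\in Q}\big[\Psi_H(z,w)+c\,\Psi_{A_\star}(p,w)\big].$$
Restricting to $w\in\mathcal E_\star$ and using (2.2) shows that this is at least $G_H(z)$. For $c=\kappa R$ and the profile $p$ of (A.1), it is at most $G_H(z)$. So the minimum is attained and equals $G_H(z)$.

Finally, $C=\mu y^\top-x\nu^\top$ satisfies $C\mathbf 1_n=\mu-x$ and $C^\top\mathbf 1_m=y-\nu$. This gives the inverse map, so $\mathcal C_\star(z)$ is an injective affine image of the polytope $\mathcal E_\star$. The point $z$ maps to $0$. Each $C$ is a difference of two rank-one matrices of entrywise $\ell_1$ norm $1$, which gives the last two bounds. ∎

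## D PROOF OF THE GAUSSIAN COMPARISON

Working with $W_T$ loses no information. The deviations of the observations from their sample means are independent of $W_T$, and their law does not depend on $H$. A randomized rule can therefore simulate the full data from $W_T$.

**Risk comparison.** Fix a rule $\delta$ and a direction $H\in\mathcal H$. Replacing $\mathcal T_T(H)$ by $\mathcal K_\lambda(H)$ changes the loss by at most $\omega_T$. The laws of $W_T$ and $W$ are at total variation distance $\zeta_T$, and the loss lies in $[0,4]$. Hence
$$\big|\mathbb E_H\,d_{\mathrm H}(\delta(W_T),\mathcal T_T(H))-\mathbb E_H\,d_{\mathrm H}(\delta(W),\mathcal K_\lambda(H))\big|\le\omega_T+4\zeta_T. \tag{D.1}$$
This bound is uniform in $H$ and $\delta$, so it gives the first inequality of (4.1). The second is (3.1).

**Allocations.** Put $\phi(r)=r-1-\log r$. The relative entropy of $\mathcal N(0,\Sigma(q_T))$ with respect to $\mathcal N(0,\Sigma(q))$ is $\frac12\sum_a\phi(q_a/q_{a,T})$. Pinsker's inequality, $d_{\mathrm{TV}}\le\sqrt{D_{\mathrm{KL}}/2}$, yields
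$$\zeta_T\le\frac12\Big[\sum_a\phi(q_a/q_{a,T})\Big]^{1/2},$$
which tends to zero when $q_T\to q$.

Balanced rounding starts from $\lfloor Tq_a\rfloor$ and adds one to the entries with the largest fractional parts until the total is $T$. Each count is within $1$ of $Tq_a$, and is positive if $T\min_aq_a\ge1$. Since $\phi(r)=O((r-1)^2)$ near $1$, these allocations have $\zeta_T=O(1/T)$.

**Deterministic finite-range rules.** Let $\mathbb B$ be the closed unit ball, and let $D\subseteq\mathcal Z$ be nonempty, compact, and convex. For compact $C$, the inequality $d_{\mathrm H}(C,D)\le r$ says that $C\subseteq D+r\mathbb B$ and $D\subseteq C+r\mathbb B$. Taking convex hulls, or Minkowski averages with probability weights $\pi_i$, in these inclusions gives
$$d_{\mathrm H}(\operatorname{conv}C,D)\le d_{\mathrm H}(C,D),\qquad d_{\mathrm H}\Big(\sum_i\pi_iC_i,D\Big)\le\sum_i\pi_i\,d_{\mathrm H}(C_i,D). \tag{D.2}$$

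Fix $\eta>0$, a finite $\eta$-net $N\subseteq\mathcal Z$, and a rule $\delta$ with worst-case Gaussian risk at most $\mathfrak R^{\mathrm G}+\eta$. Replace each report $C$ by
$$P(C):=\operatorname{conv}\{p\in N:\operatorname{dist}(p,C)\le\eta\}.$$
The finite set in braces is within Hausdorff distance $\eta$ of $C$. By (D.2), the loss against any convex target grows by at most $\eta$. The map $P$ is Borel, since $C\mapsto\operatorname{dist}(p,C)$ is continuous, and it has finitely many values $P_1,\dots,P_M$.

Let $\pi_i(\xi)$ be the probability that the modified rule reports $P_i$ on observation $\xi$. This is a Borel function of $\xi$. Choose an integer $k\ge4M/\eta$. Round $\pi_1,\dots,\pi_{M-1}$ down to multiples of $1/k$, give the removed mass to index $M$, and call the new weights $\pi_i'$. At most $M/k$ mass moves, so the conditional expected loss grows by at most $\eta$.

The rule $\xi\mapsto\sum_i\pi_i'(\xi)P_i$ is deterministic and Borel, and its finitely many values are compact convex subsets of $\mathcal Z$. Each $\mathcal K_\lambda(H)$ is convex, so (D.2) bounds its Gaussian risk by $\mathfrak R^{\mathrm G}+3\eta$. By (D.1), its finite-sample risk is at most $\mathfrak R^{\mathrm G}+3\eta+\omega_T+4\zeta_T$. Take $\eta=1/T$. ∎

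## E FURTHER ATTRIBUTION AND BOUNDARY CASES

### E.1 Origin of the ingredients

**The form $\Psi$.** This is the function of Nikaidô & Isoda (1955) for a matrix game. It is also the payoff of von Neumann's symmetrization (Brown & von Neumann, 1950). Testing against base optimal strategies, as in Proposition 1(i), is a standard step in proofs of Mills's formula.

**Error bounds.** Lemma A.1 is a case of the theorem of Hoffman (1952), which the source also uses. Its formulation for games and the epigraph argument follow Gilpin et al. (2012). Mordukhovich et al. (2010) compute the best constant for the Euclidean norm. Lemma A.2 is the Slater-point estimate of Robinson (1975), and the source uses the same interpolation qualitatively.

**Penalization.** The estimate preceding (A.1) is an instance of exact penalization of a Lipschitz objective (Clarke, 1983, Proposition 2.4.3).

**Statistical transfer.** The comparison (D.1) and the idea of derandomizing by averaging convex sets come from the source. Appendix D changes only the order of discretizing and averaging.

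### E.2 Boundary cases

**The order $t$ in (3.1) is optimal.** Take $A_\star=\operatorname{diag}(1,0)$ and $H=0$. Then $g_{A_\star}(x,y)=y_1$ and $\operatorname{dist}((x,y),\mathcal E_\star)=2y_1$, so $\kappa=2$ is admissible. When $t\lambda\le1$, both sides of (3.1) equal $2t\lambda$.

**The bound must deteriorate as $\lambda\downarrow0$.** By (3.1), the distance still tends to zero for bounded levels $\lambda=\lambda(t)$ with $\lambda/t\to\infty$. It need not do so when $\lambda$ is of order $t$. Consider
$$A_\star+tH=\begin{pmatrix}1&0\\1+t&0\\-1+t&t\end{pmatrix}.$$
Here $\mathcal X_\star=\{x\in\Delta_3:x_3\le\frac12\}$, $\mathcal Y_\star=\{e_2\}$, and $G_H(x,e_2)=\frac12-x_3$. Thus $z^\circ=((\frac12,0,\frac12),e_2)$ lies in $\mathcal K_0(H)$.

The deviation $w=(\mu,\nu)$ with $\mu=(0,1,1+t)/(2+t)$ and $\nu=(t,2)/(2+t)$ gives, for every $(x,y)\in\mathcal Z$,
$$g_{A_\star+tH}(x,y)\ge\Psi_{A_\star+tH}((x,y),w)=\frac{t^2x_1}{2+t}.$$
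If $t\le1$ and $0\le\lambda\le t/12$, every point of $\mathcal E_{t\lambda}(A_\star+tH)$ therefore has $x_1\le\frac14$. Each such point is at distance at least $\frac12$ from $z^\circ\in\mathcal K_\lambda(H)$. In particular, the inclusion in Theorem 2(d) can be strict even when the direction $H$ is held fixed.
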